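# Derivatives with respect to smooth metrics: sharp convergence rates and geodesic selection for Subgradient Marching

Claude

*Autonomous unpublished manuscript*

**Abstract** Benmansour, Carlier, Peyré and Santambrogio proved that their Subgradient Marching algorithm computes a supergradient of a discrete geodesic distance. This paper determines how well that vector approximates the derivative of the true distance as the grid step $h$ tends to zero. We work in any dimension, with a smooth isotropic metric and compact sets of targets whose minimal geodesics avoid the boundary of the computational box. Off the cut locus, the vector converges to the length measure of the geodesic at rate $\sqrt h$ in the bounded Lipschitz norm, with an explicit Gaussian transverse profile. This rate is exact unless the geodesic lies on a coordinate axis. In $L^\alpha$ mean over the targets, cut locus included, the error is $O(\sqrt h)$ for $1\le\alpha<2$ and $O((h\log(1/h))^{1/\alpha})$ for $2\le\alpha<\infty$, and both bounds are optimal. At a non-conjugate target reached by several minimal geodesics, only those whose initial direction minimizes an explicit function can appear in the limit. In the plane, they are the ones that leave the source closest to a grid axis.

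**Mathematics Subject Classification** 65N15 · 65D25 · 35F21 · 53C22 · 60J27

## 1 Introduction

Descent methods that optimize a metric need the derivative of a geodesic distance with respect to that metric. Subgradient Marching [4] differentiates a discrete distance exactly. We study the error between its output and the continuous derivative.

### 1.1 Derivatives of geodesic distances

Let $d\ge2$, and let $\xi\in C^\infty(\mathbb R^d)$ be positive and constant outside a compact set. The length $\int\xi(\gamma)|\dot\gamma|$ defines a distance $d_\xi$, and geodesics are parametrized by this length. The source is the origin, and $u=d_\xi(0,\cdot)$. For a unit vector $\theta$, we write $\gamma_\theta:\mathbb R\to\mathbb R^d$ for the geodesic leaving $0$ in the direction $\theta$.

A minimal geodesic $\gamma$ from $0$ to $y$ carries the Euclidean length measure
$$\langle\mu_\gamma,\varphi\rangle=\int_0^{u(y)}(\varphi/\xi)(\gamma(t))\,dt .$$
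This is a supergradient of the concave map $\xi\mapsto d_\xi(0,y)$, and it is the derivative when $\gamma$ is unique.

Computations take place on $\Omega_h=\Omega\cap h\mathbb Z^d$, where $\Omega$ is a compact box with $0$ in its interior. Let $\partial_h(y)$ be the superdifferential, with respect to the metric, of the Fast Marching distance from $0$ to $y\in\Omega_h$. We regard its elements as measures on $\Omega_h$ and set
$$\|\nu\|_*=\sup\{\langle\nu,\varphi\rangle:\ |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\},\qquad 
\operatorname{err}_h(y)=\sup_{g,\gamma}\|g-\mu_\gamma\|_* .$$
The last supremum is over all $g\in\partial_h(y)$ and all minimal geodesics to $y$.

Our targets lie in the open set $\mathcal G$ of points all of whose minimal geodesics from $0$ stay in the interior of $\Omega$. This setting covers a smooth metric given only on $\Omega$, for a compact set of targets whose shortest paths in $\Omega$ avoid $\partial\Omega$. Indeed, paths that touch $\partial\Omega$ are then longer by a fixed amount. An extension with $\xi\ge(1-\varepsilon)\,\xi\circ\Pi_\Omega$, where $\Pi_\Omega$ is the projection and $\varepsilon$ is small, has the same minimal geodesics to these targets.

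### 1.2 Previous works

*Differentiation of the discrete distance.* The scheme of Rouy and Tourin [17] is solved by Fast Marching [19,21]. Theorem 3.3 of [4] states that Subgradient Marching returns an element of $\partial_h(y)$. Mirebeau and Dreo [15] obtain this vector in quasi-linear time by reverse differentiation, and Gahtan, Shpund and Bronstein [9] differentiate solvers for Randers metrics. These results concern a fixed grid. Leung and Qian [12] instead discretize a continuous adjoint equation.

*Error estimates for the distance.* The classical rate for monotone schemes is $\sqrt h$ [6], and order one holds under semiconcavity assumptions [1]. For a point source and a constant metric, bounds of order $h\log(1/h)$ appear in [14,22]. Benamou, Luo and Zhao [3] observed that the upwind spatial gradient is first order accurate away from singularities. We need a form of this property that is valid up to a point source, and prove it in Sect. 3.

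*Random characteristics.* Reading an upwind scheme as a controlled Markov chain is standard [11]. Soga [20] proves convergence of such walks to characteristics through a law of large numbers. For transport by a prescribed velocity, Delarue, Lagoutière and Vauchelet [7,8] derive the order $1/2$ from the fluctuations of the chain. We borrow this point of view. Here, however, the velocity is produced by the nonlinear scheme, it is singular at the source, and its trajectories separate at the cut locus. Selection of minimizers by a vanishing viscosity is known in weak KAM theory [2], with a different criterion from the one found below.

### 1.3 Contributions

Throughout the paper,
$$\omega=h\log(1/h),\qquad \kappa(\theta)=\tfrac12\sum_{i=1}^d|\theta_i|(1-\theta_i^2).$$
On the unit sphere, $\kappa$ vanishes exactly in the coordinate directions. For targets in compact subsets of $\mathcal G$, we strengthen Theorem 3.3 of [4] as follows.

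- Away from the cut locus, the error is $O(\sqrt h)$ in $\|\cdot\|_*$ and $O(\omega)$ against $C^2$ test functions. The transverse profile is Gaussian (Theorem 4.2).
- If the geodesic remains minimal for a length $\tau\in(0,1]$ beyond $y$, then $\operatorname{err}_h(y)\le C\sqrt{(h/\tau)\log(2/\tau)}$ (Theorem 5.3).
- Within $O(h)$ of a non-conjugate cut point, the algorithm retains only the geodesics whose initial direction minimizes $\kappa$ (Theorem 5.4).
- The $L^\alpha$ mean of the error is $O(\sqrt h)$ for $1\le\alpha<2$ and $O(\omega^{1/\alpha})$ for $2\le\alpha<\infty$, with no assumption on the cut locus. Both rates are optimal (Theorem 5.5).

We know of no earlier convergence rate, limit profile or selection rule for these vectors. The results hold for every element of $\partial_h(y)$, so they depend neither on tie-breaking nor on the mode of differentiation.

## 2 Discrete geodesic distances

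### 2.1 Notation and discretization

The constants $C,c>0$ may depend on $\xi$, $\Omega$ and the compact sets under consideration. They do not depend on $h$, on the target or on tie-breaking. We assume that $h$ is small, and write $r=|x|$.

Let $\mathcal R$ be $\mathcal G$ minus the cut locus of $0$. We use standard facts on the cut locus [18]. It is closed and has measure zero. Each $x\in\mathcal R\setminus\{0\}$ equals $\gamma_{\theta(x)}(u(x))$ for a unique $\theta(x)$, and $x\mapsto u(x)\theta(x)$ is a diffeomorphism from $\mathcal R$ onto an open star-shaped set. The function $\theta$ is constant along the integral curves of $\nabla u$. On compact subsets of $\mathcal R$,
$$|\nabla^ku|\le Cr^{1-k},\quad |\nabla^k\theta|\le Cr^{-k},\quad \nabla u=\xi(0)\theta+O(r),\quad u\nabla^2u=\xi^2I-\nabla u\otimes\nabla u+O(r).\tag{2.1}$$
We fix $r_0\in(0,1]$ with $\{u\le2r_0\}\subset\mathcal R$.

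The discrete distance $U$ satisfies $U(0)=0$ and, for $x\ne0$,
$$\sum_i(D_iU(x))^2=\xi(x)^2,\qquad hD_iU(x)=\max\{0,\ U(x)-U(x-he_i),\ U(x)-U(x+he_i)\},\tag{2.2}$$
where neighbors outside $\Omega_h$ are omitted. Thus $U\ge0$, and $U$ changes by at most $h\bar\xi$ along an edge, where $\bar\xi=\max\xi$.

An *upwind gradient* is a vector field $p$ on $\Omega_h\setminus\{0\}$ such that $|p_i|=D_iU$ and, when $p_i(x)\neq0$, the *parent* $x^i=x-h\operatorname{sgn}(p_i)e_i$ attains the maximum in (2.2). Choosing $p$ amounts to breaking ties between opposite neighbors. Note that $|p|=\xi$.

### 2.2 The superdifferential and its Markov chain

Given $p$, let $X_t$ be the continuous time Markov chain that starts at $y$ and has generator
$$\mathcal A\phi(x)=\frac1{h\xi(x)^2}\sum_i|p_i(x)|\,\big(\phi(x^i)-\phi(x)\big).$$
Each jump decreases $U$, so the chain is absorbed at $0$ at a finite time $T$. Equation (2.2) reads $\mathcal AU=-1$. For smooth $\phi$,
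$$\xi^2\mathcal A\phi=-p\cdot\nabla\phi+\frac h2\sum_i|p_i|\,\partial_{ii}\phi+O\Big(h^2\sup_{B(x,h)}|\nabla^3\phi|\Big).\tag{2.3}$$
Define $g_y^p$ by
$$\langle g^p_y,\varphi\rangle=\mathbb E\int_0^T(\varphi/\xi)(X_t)\,dt .$$
As a function of $y$, this is the unique solution of the triangular system $\mathcal A\psi=-\varphi/\xi$, $\psi(0)=0$. That system is the recursion (3.1)–(3.3) of [4]. Hence $g^p_y$ is the output of Subgradient Marching.

**Proposition 2.1** *The set $\partial_h(y)$ is the convex hull of the vectors $g_y^p$, where $p$ ranges over the upwind gradients.*

*Proof* Let $U^\eta$ be the discrete distance for another positive metric $\eta$ on $\Omega_h$. The Cauchy–Schwarz inequality gives $\mathcal AU^\eta\ge-\eta/\xi$. By Dynkin's formula, $U^\eta(y)\le\langle g_y^p,\eta\rangle$, with equality for $\eta=\xi$. This recovers the concavity and the inclusion $g_y^p\in\partial_h(y)$ proved in [4].

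Conversely, the superdifferential of a concave function at an interior point of its domain is the closed convex hull of the limits of gradients at nearby points of differentiability [16, Theorem 25.6]. At such points $\xi_k\to\xi$, the gradient is $g_y^{p_k}$, where $p_k$ is an upwind gradient for $\xi_k$. A subsequence of $p_k$ converges to an upwind gradient $p$ for $\xi$. The triangular system depends continuously on $(p,\xi)$, so $g_y^{p_k}\to g_y^p$ along this subsequence. □

By convexity, it is enough to prove our upper bounds and limit theorems for $g=g_y^p$.

### 2.3 First estimates

The processes
$$M_t=X_t-y+\int_0^{t\wedge T}(p/\xi^2)(X_s)\,ds,\qquad N_t=U(X_t)-U(y)+t\wedge T$$
are martingales. In particular $\mathbb ET=U(y)$ and $|y|\le\mathbb ET/\min\xi$, so that $cr\le U\le Cr$. Their jumps have size $O(h)$ and rate $O(1/h)$. Doob's inequality gives
$$\mathbb E\sup_t\big(|M_t|^2+N_t^2\big)\le Ch|y|.\tag{2.4}$$
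Note that $N_T=T-U(y)$.

Suppose that $f>0$ satisfies $f(s)\le Cf(s')$ whenever $0\le s-s'\le h\bar\xi$. Its primitive $F$ then satisfies $\mathcal AF(U)\le-f(U)/C$, and therefore
$$\mathbb E\int_0^Tf(U(X_t))\,dt\le C\int_0^{U(y)}f(s)\,ds .\tag{2.5}$$
Taking $f(s)=(s+h)^{-a}$ gives $\mathbb E\int_0^TU(X_t)^{-a}dt\le Ch^{1-a}$ for $a>1$.

For a minimal geodesic $\gamma$ of length $\ell$, the definitions give
$$\|g^p_y-\mu_\gamma\|_*\le C\,\mathbb E|T-\ell|+C\int_0^\ell\mathbb E|X_t-\gamma(\ell-t)|\,dt.\tag{2.6}$$

**Lemma 2.2** *Let $\gamma:[0,\ell]\to\Omega$ be a geodesic from $0$ to $y\in\Omega_h$, minimal or not, with $\ell\le C$ and at distance at least $c$ from $\partial\Omega$. Extend $U$ by zero outside $\Omega_h$. For each $s\in[0,\ell]$ there is a random point $Y\in h\mathbb Z^d$ such that*
$$\mathbb EY=\gamma(s),\qquad\mathbb E|Y-\gamma(s)|^2\le Ch\ell,\qquad U(y)\le\ell-s+\mathbb EU(Y)+Ch\ell .$$

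*Proof* Let $Y_t$ start at $y$ and jump by $-h\operatorname{sgn}(v_i)e_i$ at rate $|v_i|/h$, where $v=\dot\gamma(\ell-t)$. Then $Y_t-\gamma(\ell-t)$ is a martingale whose maximal norm on $[0,\ell]$ has second moment at most $Ch\ell$. So $Y_t$ comes within $h$ of $\partial\Omega$ with probability at most $Ch\ell$. Until it does, (2.2) and the Cauchy–Schwarz inequality bound the drift of $U(Y_t)$ below by $-\xi(Y_t)/\xi(\gamma(\ell-t))$. By Taylor's formula, this quantity has mean $-1+O(h\ell)$. Apply Dynkin's formula and take $Y=Y_{\ell-s}$. □

**Lemma 2.3** *Let $K\subset\mathcal G$ be compact.*

(i) *One has $u-U\le C\sqrt{hr}$ on $\Omega_h$, and $U-u\le C\sqrt{hr}$ on $K\cap\Omega_h$.*

(ii) *Let $\varepsilon>0$, and let $h$ and $\operatorname{dist}(y,K)$ be small enough. There is an event $\mathcal B$ with $\mathbb E[(1+T)1_{\mathcal B}]\le C_\varepsilon h$, outside which some minimal geodesic $\gamma$ from $0$ to a point of $K$, of length $\ell$, satisfies*
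$$|T-\ell|\le\varepsilon,\qquad\sup_t|X_t-\gamma((\ell-t)_+)|\le\varepsilon .$$

*Proof* Put $M^*=\sup_t|M_t|$. The curve $X_t-M_t$, $0\le t\le T$, joins $y$ to $-M_T$ with Euclidean speed $1/\xi(X_t)$. Its speed for the metric $\xi$ is thus at most $1+CM^*$. Hence $u(y)\le T+C(1+T)M^*$, and (2.4) gives the first bound in (i). The second is Lemma 2.2 with $s=0$.

For (ii), let $\mathcal B=\{M^*+\sup_t|N_t|>\eta\}$. Since $T\le U(y)+1+N_T^2$, the bound on $\mathcal B$ follows from (2.4) for each fixed $\eta$. Now let $h$, $\eta$ and $\operatorname{dist}(y,K)$ tend to zero, and take any paths outside $\mathcal B$. By (i), $T-u(y)\to0$. A subsequence of the curves $X-M$ converges uniformly to a curve of speed at most one that joins some $y_\infty\in K$ to $0$ in time $u(y_\infty)$. This is a reversed minimal geodesic. So (ii) holds for $\eta$ small enough. □

## 3 Accuracy of the upwind gradient

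Fluctuations of size $\sqrt h$ can only be identified if the drift of the chain is known to better accuracy. This section provides that accuracy.

### 3.1 Discrete semiconcavity

The following is a local, stationary version of the one-sided estimates in [5,13].

**Lemma 3.1** *Let $m(x)=\min(|x|,\operatorname{dist}(x,\partial\Omega))$. If $m(x)\ge h$, then for each $j$*
$$V(x):=h^{-2}\big(U(x+he_j)+U(x-he_j)-2U(x)\big)\le C/m(x).$$

*Proof* Let $x$ maximize $mV$ over $\{m\ge h\}$. Since $|V|\le C/h$, we may assume that $m(x)\ge3h$ and $V(x)>0$. Put $a_i=D_iU(x)$ and $a_i^\pm=D_iU(x\pm he_j)$. The second difference of (2.2) gives
$$\sum_i\big[2a_i(a_i^++a_i^--2a_i)+(a_i^+-a_i)^2+(a_i^--a_i)^2\big]\le Ch^2 .$$
If $a_i>0$, then $ha_i^\pm\ge U(x\pm he_j)-U(x^i\pm he_j)$. Together with maximality, this yields
$$a_i^++a_i^--2a_i\ge h\big(V(x)-V(x^i)\big)\ge-2h^2V(x)/m(x).$$
Next let $s_\pm=(U(x\pm he_j)-U(x))/h$, so that $s_++s_-=hV(x)$. By symmetry assume that $s_+\ge s_-$. Then $a_j=\max(0,-s_-)$ and $a_j^+\ge s_+$, so $a_j^+-a_j\ge hV(x)/2$. Altogether $V^2\le C+CV/m$ at $x$, which bounds $mV$. □

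### 3.2 A pointwise error bound

**Proposition 3.2** *On each compact set $K\subset\mathcal R$, the error $w=p-\nabla u$ satisfies*
$$|w|\le C\,\frac hr\log\Big(2+\frac rh\Big).$$

*Proof* Let $K_1$ be the union of $\{u\le r_0\}$ and of the minimal geodesics to points of $K$. Let $K'\subset\mathcal R$ be a compact neighborhood of $K_1$. For $e\in\{\pm e_1,\dots,\pm e_d\}$ put
$$E=U-u,\qquad q_e(x)=\frac{E(x-he)-E(x)}h,\qquad\delta=(h/u)^{1/4}.$$
The $q_e$ are bounded, and $q_e(x)=-q_{-e}(x-he)$. In Steps 1–3 we work at points of $K'$ with $u\ge Rh$, where $R$ is a large constant. At the other points the claim is trivial.

*Step 1: a rough bound.* For $kh\le2r\delta$, Lemma 3.1 and (2.1) give
$$E(x-khe)-E(x)\le kh\,q_e(x)+Ck^2h^2/r .$$
The left side is at least $-C\sqrt{hr}$ by Lemma 2.3. Taking $kh$ comparable to $r\delta$ gives $q_e\ge-C\delta$, and hence $|q_e|\le C\delta$.

The number $p\cdot e$ lies between the backward and forward difference quotients of $U$ in the direction $e$. Up to $O(h/r)$, these equal $\partial_eu-q_e$ and $\partial_eu+q_{-e}$. By Lemma 3.1 the second exceeds the first by at most $Ch/r$. Therefore
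$$|w|\le C\max_e|q_e|+Ch/r\le C\delta,\qquad w\cdot e\le-q_e+Ch/r.\tag{3.1}$$

*Step 2: an inequality for $q_e$.* Apply the Cauchy–Schwarz inequality to (2.2) at $x-he$, with the weights $|p_i(x)|$, and subtract (2.2) at $x$. This gives
$$-\xi^2\mathcal A\Big[\frac{U(\cdot-he)-U}h\Big](x)\le\xi(x)\frac{\xi(x-he)-\xi(x)}h=-\nabla u\cdot\nabla^2u\,e+O(h).$$
With $u$ in place of $U$, the left side equals $-p\cdot\nabla^2u\,e+O(h/r^2)$. Hence
$$-\xi^2\mathcal Aq_e\le w\cdot\nabla^2u\,e+Ch/r^2 .$$
Since $|p|=|\nabla u|$, we have $w\cdot\nabla u=-|w|^2/2$. By (2.1),
$$u\,w\cdot\nabla^2u\,e=\xi^2\,w\cdot e+O(|w|^2+r|w|).$$
Using both parts of (3.1), we obtain
$$-\mathcal Aq_e+\frac{q_e}u\le C\frac h{u^2}+C\Big(1+\frac\delta u\Big)|w|.\tag{3.2}$$

*Step 3: a barrier.* Choose a smooth function $b\ge0$ whose zero set is $K_1$, and set $\chi(x)=\int_0^{u(x)}b(\gamma_{\theta(x)}(t))\,dt$. This function is smooth on $\mathcal R$, vanishes exactly on $K_1$, and satisfies $\nabla u\cdot\nabla\chi\ge0$. For $u\ge3h$ and a constant $\lambda\ge1$, define
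$$\beta=\frac hu\log\frac uh,\qquad F=\beta+\chi^4,\qquad\Phi=\lambda(u-4\delta),\qquad B=Fe^\Phi .$$
As functions of $u$, one has $\beta'=-\beta/u+h/u^2$ and $\Phi'=\lambda(1+\delta/u)$. By (3.1), $\xi^{-2}p\cdot\nabla u=1+O(\delta)$. Since $\chi$ vanishes near the source,
$$p\cdot\nabla\chi^4\ge-Ch^{1/4}\chi^3\ge-C(h+\chi^4)\ge-CF .$$
If $R$ is large in terms of $\lambda$, the values of $B$ at points within distance $h$ of each other are comparable, with a constant independent of $\lambda$. Moreover,
$$h|\nabla^2B|\le C_\lambda e^\Phi(hF/u^2+h\chi^2)\le C_\lambda\delta^2B/u\le\delta B/u,$$
where we used $h\chi^2\le\sqrt h\,(h+\chi^4)$. Taylor's formula now gives
$$-\mathcal AB+\frac Bu\ge\frac{he^\Phi}{2u^2}+\Big(\frac\lambda2-C\Big)\Big(1+\frac\delta u\Big)B,\tag{3.3}$$
with $C$ independent of $\lambda$ and $R$.

*Step 4: comparison.* Let $\Lambda$ be the maximum of $q_e(x)/B(x)$ over all $e$ and all grid points of $K'$ with $u\ge3h$. We may assume that $\Lambda>0$. If the maximum is attained where $u\le Rh$, or within $2h$ of $\partial K'$, then $B$ is bounded below there and $\Lambda$ is bounded.

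Otherwise $-\mathcal Aq_e\ge-\Lambda\mathcal AB$ at the maximum point. There we also have $|w|\le C\Lambda B+Ch/r$, by (3.1) and the identity $q_e(x)=-q_{-e}(x-he)$. Fix $\lambda$ large, and then $R$. Comparing (3.2) with (3.3) gives $\Lambda e^\Phi\le C$, so $\Lambda$ is again bounded. On $K_1$ we have $B\le C\beta$, and (3.1) concludes the proof. □

## 4 Subgradient Marching away from the cut locus

In this section $K\subset\mathcal R$ is compact and $K'$ is as in the previous proof. Outside a neighborhood of $K'$, we redefine $\theta$ so that it is a smooth $\mathbb R^d$-valued function on $\mathbb R^d\setminus\{0\}$. By Lemma 2.3(ii), a chain started in $K$ spends an expected time $O(h)$ outside $K'$. In Dynkin's formula, this time contributes $O(h)$ for any function that is uniformly Lipschitz there.

### 4.1 Concentration of the chain

**Proposition 4.1** *Let $y\in K\cap\Omega_h$, $y\neq0$, and put $\ell=u(y)$ and $\gamma=\gamma_{\theta(y)}$. Then*
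$$\sup_t\mathbb E|X_t-\gamma((\ell-t)_+)|\le C\sqrt h,\tag{4.1}$$
$$U(y)=u(y)+\xi(0)\kappa(\theta(y))\,h\log(|y|/h)+O(h).\tag{4.2}$$

*Proof* Let $\Theta=|\theta-\theta(y)|^2$, with $\Theta(0)=0$. In $K'$ we have $\nabla u\cdot\nabla\Theta=0$ and $|w|\le C\sqrt{h/r}$. Hence $\mathcal A\Theta\le C(\sqrt{h\Theta/r^3}+h/r^2)$. For $a\in\{\frac12,2\}$ we also have $\mathcal AU^a=-aU^{a-1}+O(hU^{a-2})$. The cross term in $\mathcal A(U^a\Theta)$ is $O(hU^{a-2})$, so Young's inequality gives
$$\mathcal A(U^a\Theta)\le-cU^{a-1}\Theta+ChU^{a-2}\quad\text{in }K'\setminus\{0\}.\tag{4.3}$$
Where $r=O(h)$, these estimates and the expansions below follow directly from the size of the jumps.

With $a=2$, we get $\mathbb E(U^2\Theta)(X_t)\le Ch$. For $x\in K'$ one has $|x-\gamma(U(x))|\le CU\sqrt\Theta+C\sqrt h$. Since $U(X_t)=(U(y)-t+N_t)_+$, (4.1) follows from (2.4) and Lemma 2.3.

With $a=\frac12$, (4.3) and (2.5) give $\mathbb E\int_0^TU^{-1/2}\Theta\,dt\le C\sqrt h$. By the Cauchy–Schwarz inequality and (2.5) again,
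$$\mathbb E\int_0^T\frac{\sqrt\Theta}U(X_t)\,dt\le C.\tag{4.4}$$
Now apply (2.3) to $u$. Use (2.1), the identity $p\cdot\nabla u=\xi^2-|w|^2/2$, the bound $|w|\le C(h/r)^{3/4}$ and Lemma 2.3(i). In $K'\setminus\{0\}$ this gives
$$\mathcal Au=-1+\xi(0)\kappa(\theta)\frac hU+O\big(h+(h/U)^{3/2}\big).$$
Since $\kappa$ is Lipschitz, Dynkin's formula, (2.5) and (4.4) yield
$$U(y)-u(y)=h\,\xi(0)\kappa(\theta(y))\,\mathbb E\int_0^T\frac{dt}{U(X_t)}+O(h).$$
Finally $\mathcal A\log(1+U/h)=-1/U+O(h/U^2)$, so the last expectation equals $\log(|y|/h)+O(1)$. □

### 4.2 Exact rate and Gaussian profile

On $\mathcal R\setminus\{0\}$, define the positive semidefinite matrix
$$Q=\xi^{-2}\sum_j|\partial_ju|\;\partial_j\theta\otimes\partial_j\theta .$$

**Theorem 4.2** *Let $K\subset\mathcal R$ be compact.*

(i) *For $y\in K\cap\Omega_h$ with minimal geodesic $\gamma$, and for every $g\in\partial_h(y)$,*
$$\|g-\mu_\gamma\|_*\le C\sqrt h,\qquad|\langle g-\mu_\gamma,\varphi\rangle|\le C\omega\|\varphi\|_{C^2}.$$

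(ii) *Let $y_h\in K\cap\Omega_h$ tend to $y\neq0$, and let $g_h\in\partial_h(y_h)$. Put $\ell=u(y)$ and $\gamma=\gamma_{\theta(y)}$. For every bounded continuous $\Psi$ on $\mathbb R\times\mathbb R^d$,*
$$\sum_{x\ne0}\xi(x)g_h(x)\,\Psi\Big(u(x),\frac{\theta(x)-\theta(y_h)}{\sqrt h}\Big)\longrightarrow\int_0^\ell\mathbb E\,\Psi(s,Z_s)\,ds,$$
*where $Z_s$ is a centered Gaussian vector with covariance $\int_s^\ell Q(\gamma(t))\,dt$.*

(iii) *In (ii), let $\gamma_h$ be the minimal geodesic to $y_h$. If $\gamma([0,\ell])$ is not contained in a coordinate axis, then $\liminf h^{-1/2}\|g_h-\mu_{\gamma_h}\|_*>0$.*

*Proof* (i) The first bound follows from (2.6) and (4.1), since $\mathbb E|T-u(y)|\le C\sqrt h$.

For $\varphi=\xi$ we have $\langle g-\mu_\gamma,\xi\rangle=U(y)-u(y)$, and the second bound follows from (4.2). We may therefore assume that $f=\varphi/\xi$ vanishes at $0$ and that $\|f\|_{C^2}\le1$. Near $K'$, let
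$$\psi(x)=u(x)\int_0^1f\big(\gamma_{\theta(x)}(tu(x))\big)\,dt,$$
and extend $\psi$ with a cutoff. The integral is a $C^2$ function of $x$ that vanishes at $0$, so $|\nabla\psi|\le Cr$ and $|\nabla^2\psi|\le C$. In $K'$ we have $\nabla u\cdot\nabla\psi=\xi^2f$, and thus
$$\mathcal A\psi=-f+O(r|w|+h)=-f+O(\omega).$$
As $\psi(y)=\langle\mu_\gamma,\varphi\rangle$, Dynkin's formula gives the claim.

(ii) Fix $t_1<\ell$ and $k\in\mathbb R^d$. Up to time $t_1$, the chain stays in a small neighborhood $W$ of $\gamma([\ell-t_1,\ell])$ with probability $1-O(h)$. Modify $\theta$ near the source so that it is smooth everywhere, and set
$$\phi=\exp\big(\mathrm i\,k\cdot(\theta-\theta(y_h))/\sqrt h\big).$$
Everywhere $|\mathcal A\phi|\le C/\sqrt h$. In $W$ we have $p\cdot\nabla\phi=w\cdot\nabla\phi=O(\omega/\sqrt h)$. So (2.3) gives $\mathcal A\phi=-\frac12(k\cdot Qk)\phi+o(1)$ uniformly in $W$. Together with (4.1), this shows that
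$$\frac d{dt}\mathbb E\phi(X_t)=-\tfrac12\,k\cdot Q(\gamma(\ell-t))k\;\mathbb E\phi(X_t)+o(1)$$
uniformly on $[0,t_1]$. By Lévy's continuity theorem, $(\theta(X_t)-\theta(y_h))/\sqrt h$ converges in law to $Z_{\ell-t}$ for each $t<\ell$. Also $u(X_t)\to\ell-t$ in probability and $\mathbb E|T-\ell|\to0$. Integration in $t$ proves (ii).

(iii) The kernel of the differential of $\theta$ is spanned by $\nabla u$. Hence $Q(\gamma(t))=0$ only if $\dot\gamma(t)$ is parallel to an axis. Under our assumption, $Z_s$ is therefore not identically zero for $s$ in some interval $(s_0,2s_0)$ with $s_0>0$.

The test function $\varphi=\min(1,\operatorname{dist}(\cdot,\gamma_h))$ vanishes on $\gamma_h$. It is at least $c|\theta-\theta(y_h)|$ on $\{u\ge s_0\}\cap\Omega$. By (ii), $\liminf h^{-1/2}\langle g_h,\varphi\rangle>0$. □

The choice $\varphi=\xi$ shows that the rate $\omega$ in (i) is also exact when $\kappa(\theta(y))>0$. For $\xi=1$ in the plane, the Gaussian in (ii) corresponds to a transverse variance $2\kappa(\theta)\,h\,s(\ell-s)/\ell$ at distance $s$ from the source. This is the profile of a Brownian bridge.

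## 5 Subgradient Marching near the cut locus

### 5.1 Comparison functions

All points in this section lie in a fixed bounded set. Suppose that a minimal geodesic $\gamma$ from $z$ to $x$ has length $s$ and arrives with momentum $P=\xi^2\dot\gamma$, so that $|P|=\xi(x)$. Expanding the energy of the curve $t\mapsto\gamma(ts)+tv$, $0\le t\le1$, gives the classical bounds
$$d_\xi(z,x+v)^2\le s^2+2sP\cdot v+C|v|^2,\qquad d_\xi(z,x+v)\le s+P\cdot v+C|v|^2/s.\tag{5.1}$$

**Lemma 5.1** *Let $\gamma$ be a geodesic with momentum $P_0$ at $z=\gamma(b)$. Suppose that a minimal geodesic from $x$ to $z$ has length $s$ and arrives with momentum $P$. Then*
$$|x-\gamma(b-s)|\le Cs|P-P_0|.\tag{5.2}$$
*If $\gamma$ is minimal on $[b,b+t]$, where $0<t\le1$, then*
$$d_\xi(x,\gamma(b+t))\le s+t-ct\,|x-\gamma(b-s)|^2.\tag{5.3}$$

*Proof* The first bound holds because the exponential map is Lipschitz on bounded sets. For the second, assume that $s>0$ and pass through the point $z+v$. By (5.1),
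$$d_\xi(x,\gamma(b+t))\le s+t+(P-P_0)\cdot v+C|v|^2/(st).$$
Take $v=-c\,st(P-P_0)$ and use (5.2). □

For $0<s\le1$, let $\rho_{z,s}$ equal $d_\xi(z,\cdot)$ where this distance is at least $s$, and $(d_\xi(z,\cdot)^2+s^2)/(2s)$ elsewhere. It dominates $d_\xi(z,\cdot)$ and is a concave increasing function of $d_\xi(z,\cdot)^2$. By (5.1), at each $x$ there is a vector $P$ with
$$|P|\le\xi(x),\qquad\rho_{z,s}(x+v)\le\rho_{z,s}(x)+P\cdot v+\frac{C|v|^2}{s+|x-z|}.\tag{5.4}$$

**Lemma 5.2** *Let $\sigma\le\sigma'\le T$ be stopping times for the chain started at $y\in\Omega_h$.*

(i) *If $h\le s\le1$ and $|z-y|\le Cs$, then*
$$\mathbb E[\rho_{z,s}(X_{\sigma'})-\rho_{z,s}(X_\sigma)]\le\mathbb E[\sigma'-\sigma]+Ch\log(2/s).$$

(ii) *Let $y$ lie in a compact subset of $\mathcal G$. If a function $\rho\ge u(y)-u$ satisfies $\mathbb E[\rho(X_\sigma)-\sigma]\le C\sqrt h$, then $\mathbb E|\rho(X_\sigma)-\sigma|\le C'\sqrt h$.*

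(iii) *If $\gamma=\gamma_\theta$ is as in Lemma 2.2 and $\ell\ge r_0$, then $U(y)\le\ell+\xi(0)\kappa(\theta)\omega+Ch$.*

*Proof* (i) At the points visited by the chain, (5.4) and the Lipschitz bound on $U$ give $\mathcal A\rho_{z,s}\le1+Ch/(s+U(y)-U)$. Apply (2.5).

(ii) Lemma 2.3(i) gives $\rho(X_\sigma)-\sigma\ge-N_\sigma-C\sqrt h$. By (2.4), the negative part has mean $O(\sqrt h)$.

(iii) Put $x_*=\gamma(r_0)$. At every point $x_*+v$ of $h\mathbb Z^d$,
$$U(x_*+v)\le r_0+\xi(0)\kappa(\theta)\omega+\nabla u(x_*)\cdot v+C(h+\omega|v|+|v|^2).$$
This follows from (4.2) for small $v$, and from the boundedness of $U$ otherwise. Apply Lemma 2.2 with $s=r_0$. □

### 5.2 A uniform error bound

For $y\neq0$, let $\tau(y)$ be the largest $t\in[0,1]$ such that a minimal geodesic to $y$ remains minimal up to length $u(y)+t$. It vanishes exactly on the cut locus.

**Theorem 5.3** *Let $K\subset\mathcal G$ be compact. For every nonzero $y\in K\cap\Omega_h$ with $\tau=\tau(y)>0$,*
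$$\operatorname{err}_h(y)\le C\sqrt{\frac h\tau\log\frac2\tau}.$$

*Proof* Put $\ell=u(y)$, $\gamma=\gamma_{\theta(y)}$ and $\eta=h\log(2/\tau)$. By Theorem 4.2 we may assume that $\ell>r_0$. We may also assume that $\tau\ge\omega$, since otherwise $\eta/\tau\ge c$ and the bound is trivial. The function $\tau\log(2/\tau)$ is concave, and checking its values at $\omega$ and $1$ gives
$$\omega^2/\tau\le C\eta.\tag{5.5}$$

For $k=1,2,3$, let $z_k=\gamma(\ell+k\tau/3)$ and
$$\rho_k=d_\xi(z_k,\cdot)-k\tau/3,\qquad\tilde\rho_k=\rho_{z_k,\tau/6}-k\tau/3 .$$
All these functions vanish at $y$. By minimality and (5.3),
$$\rho_3\ge\ell-u,\qquad(\rho_k-\rho_{k+1})(x)\ge c\tau\,|x-\gamma(\ell-\rho_k(x))|^2\quad(k=1,2).\tag{5.6}$$
We also have $\rho_1-\tilde\rho_2\ge\frac12(\rho_1-\rho_2)$. Indeed, where $\tilde\rho_2\ne\rho_2$ one has $\tilde\rho_2\le-\tau/2$ and $\rho_1\ge-\tau/6$, while $\rho_1-\rho_2\le2\tau/3$ everywhere.

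Let $S$ be the first time at which $u(X_t)\le r_0$, and let $\sigma\le S$ be a stopping time. Apply Lemma 5.2(i) to $\tilde\rho_1$ on $[0,\sigma]$ and to $\tilde\rho_2$ on $[\sigma,S]$. Since $\mathbb ES=U(y)-\mathbb EU(X_S)$, the sum of the two inequalities gives
$$\tfrac12\mathbb E(\rho_1-\rho_2)(X_\sigma)\le\mathbb E\big[U(y)-(U+\rho_2)(X_S)\big]+C\eta.\tag{5.7}$$

To bound the bracket, let $x=X_S$ and $\Delta=u(x)+\rho_2(x)-\ell$. Then $u(x)=r_0+O(h)$ and $\Delta\ge(\rho_2-\rho_3)(x)\ge0$. By (5.6),
$$|\theta(x)-\theta(y)|\le C|x-\gamma(u(x))|\le C\sqrt{\Delta/\tau}+C\Delta\le C\sqrt{\Delta/\tau}.$$
Lemma 5.2(iii), (4.2) and (5.5) now give
$$U(y)-(U+\rho_2)(x)\le-\Delta+C\omega\sqrt{\Delta/\tau}+Ch\le C\omega^2/\tau+Ch\le C\eta .$$
By (5.6) and (5.7), $\mathbb E|X_\sigma-\gamma(\ell-\rho_1(X_\sigma))|^2\le C\eta/\tau$. Lemma 5.2(ii) applies to $\rho_1$, because $\eta\le C\sqrt h$. Hence
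$$\mathbb E|X_\sigma-\gamma(\ell-\sigma)|\le C\sqrt{\eta/\tau}.\tag{5.8}$$

Fix $t\le\ell$. On $\{t\le S\}$, we bound $X_t-\gamma(\ell-t)$ by (5.8) with $\sigma=t\wedge S$. On $\{t>S\}$, the strong Markov property and (4.1) show that $X_t$ is within $C\sqrt h$, in conditional mean, of $\gamma_{\theta(X_S)}((u(X_S)+S-t)_+)$. The distance from this point to $\gamma(\ell-t)$ is at most
$$C|X_S-\gamma(\ell-S)|+C|u(X_S)+S-\ell| ,$$
and $u(X_S)+S-\ell=N_S+O(\sqrt h)$. Therefore $\mathbb E|X_t-\gamma(\ell-t)|\le C\sqrt{\eta/\tau}$, and (2.6) finishes the proof. □

### 5.3 Selection of geodesics

Suppose that $y_0\in\mathcal G\setminus\{0\}$ is not conjugate to $0$ along any minimal geodesic. There are then finitely many minimal geodesics $\gamma_j=\gamma_{\theta_j}$, $1\le j\le n$, to $y_0$. Near $y_0$ one has $u=\min_ju_j$, where the smooth function $u_j(y)$ is the length of the geodesic to $y$ that is close to $\gamma_j$.

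**Theorem 5.4** *Let $y_0$ be as above and let $y_h\in\Omega_h$ tend to $y_0$. Put*
$$\ell_j^h=u_j(y_h)+\xi(0)\kappa(\theta_j)\,\omega,\qquad J=\Big\{j:\ \liminf_{h\to0}\,\omega^{-1}\big(\ell_j^h-\min_k\ell_k^h\big)=0\Big\}.$$
*For any $g_h\in\partial_h(y_h)$, the $\|\cdot\|_*$ distance from $g_h$ to the convex hull of $\{\mu_{\gamma_j}:j\in J\}$ tends to zero. If $|y_h-y_0|=O(h)$, then $J$ is the set of indices that minimize $\kappa(\theta_j)$.*

*Proof* Put $\ell=u(y_0)$. By Theorem 4.2 we may assume that $\ell>2r_0$. Lemma 5.2(iii), applied to each branch, gives
$$U(y_h)\le\min_k\ell_k^h+o(\omega).\tag{5.9}$$
We need a matching lower bound that records which geodesic the chain follows.

The points $x_j=\gamma_j(\ell/2)$ are distinct and belong to $\mathcal R$. They are not cut points of $y_0$, so $y_0$ is not a cut point of $x_j$. For a small fixed $b>0$, the arc $\gamma_j([\ell/2,\ell+b])$ is thus the only minimal geodesic between its ends, and it contains no point conjugate to $0$ along $\gamma_j$. By inverting $(t,\theta)\mapsto\gamma_\theta(t)$, we extend $u_j$ to a neighborhood of this arc, with $|\nabla u_j|=\xi$ and with $u_j=u$ near $x_j$.

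Let $z_j$ be the point at length $b$ beyond $y_h$ on the $j$-th geodesic to $y_h$, and let $\rho_j=\rho_{z_j,b}-b$. Then $\rho_j(y_h)=0$. For $\varepsilon$ and $h$ small, the minimal geodesics from $B(x_j,\varepsilon)$ to $z_j$ stay in the domain of $u_j$. Hence $d_\xi(x,z_j)\ge u_j(z_j)-u_j(x)$, which gives
$$\rho_j(x)\ge u_j(y_h)-u(x)\quad\text{for }|x-x_j|\le\varepsilon.\tag{5.10}$$

We combine these functions by a transformation of Hopf–Cole type:
$$\rho=h\bar\xi\,\log\sum_j\exp\big(\rho_j/(h\bar\xi)\big).$$
Then $\rho\ge\max_j\rho_j$ and $\rho(y_h)=O(h)$. We claim that $\mathcal A\rho\le1+Ch$. At a point $x$, let $P^j$ be the vector given by (5.4) for $\rho_j$. Let $\lambda_j$ be the probability weights proportional to $\exp(\rho_j(x)/(h\bar\xi))$. The function $t\mapsto\exp(\sqrt t/\bar\xi)$ is concave on $[0,\bar\xi^2]$, so Jensen's inequality gives
$$\frac{\rho(x^i)-\rho(x)}h\le\bar\xi\log\sum_j\lambda_je^{|P_i^j|/\bar\xi}+Ch\le\Big(\sum_j\lambda_j|P_i^j|^2\Big)^{1/2}+Ch .$$
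Multiply by $|p_i|/\xi^2$ and sum over $i$. The Cauchy–Schwarz inequality proves the claim.

Lemma 2.3(ii), with $K=\{y_0\}$, gives disjoint events $F_j$ of total probability $1-O_\varepsilon(h)$, on which the chain follows $\gamma_j$ within $\varepsilon$. With $\sigma=T\wedge(\ell/2)$, the claim yields
$$U(y_h)=\mathbb EU(X_\sigma)+\mathbb E\sigma\ge\mathbb E(U+\rho)(X_\sigma)-Ch .$$
On $F_j$, (5.10) and (4.2) give $(U+\rho)(X_\sigma)\ge\ell_j^h-C\varepsilon\omega-Ch$. Comparing with (5.9), we obtain
$$\sum_j\mathbb P(F_j)\big(\ell_j^h-\min_k\ell_k^h\big)\le C\varepsilon\omega+o(\omega).$$
Thus $\limsup\mathbb P(F_j)\le C\varepsilon$ for $j\notin J$, where $C$ may depend on the sequence $y_h$ but not on $\varepsilon$. The definition of $F_j$ also gives
$$\Big\|g^p_{y_h}-\sum_j\mathbb P(F_j)\mu_{\gamma_j}\Big\|_*\le C\varepsilon+o(1).$$
Let $h\to0$, and then $\varepsilon\to0$. The last assertion holds because $u_j(y_h)=\ell+O(h)$ in that case. □

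In the plane, $\kappa=\frac12\sin a\cos a\,(\sin a+\cos a)$, where $a\in[0,\pi/4]$ is the angle to the nearest axis. This function increases with $a$, so the algorithm selects the geodesics that leave the source closest to an axis.

*Example.* Let $\xi$ be the inverse of the distance to an affine subspace of codimension two that lies at distance one from the source. In cylindrical coordinates $(\varrho,\phi,x')$ around this subspace, the metric is
$$d\phi^2+(d\varrho^2+|dx'|^2)/\varrho^2 .$$
It is the product of a circle with a hyperbolic space, or with a line if $d=2$, so it has no conjugate points. The source has coordinates $(1,0,0)$. Let $y_0=(e^{\pi\cot(\pi/8)},\pi,0)$. Exactly two minimal geodesics reach $y_0$, and their initial directions form an angle $\pi/4$.

Rotate the configuration so that $\theta_1=e_1$. Then $\kappa(\theta_1)=0<\kappa(\theta_2)$. Modify $\xi$ outside the compact set $\{u\le u(y_0)+1\}$ to meet our standing assumptions, and take $\Omega$ large. Both $\mu_{\gamma_1}$ and $\mu_{\gamma_2}$ are supergradients of the true distance. Yet at the grid points nearest to $y_0$, the whole discrete superdifferential shrinks to $\mu_{\gamma_1}$.

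### 5.4 Mean error over all targets

One run of Subgradient Marching treats all targets, so it is natural to average the error over them. For $1\le\alpha<\infty$, let
$$\mathcal E_\alpha=\Big(h^d\sum_{y\in K\cap\Omega_h}\operatorname{err}_h(y)^\alpha\Big)^{1/\alpha}.$$

**Theorem 5.5** *For every compact set $K\subset\mathcal G$,*
$$\mathcal E_\alpha\le C_\alpha\sqrt h\quad(1\le\alpha<2),\qquad\mathcal E_\alpha\le C_\alpha\big(h\log(1/h)\big)^{1/\alpha}\quad(2\le\alpha<\infty).$$
*The first bound is attained, up to a constant, whenever $K$ has nonempty interior. The second is attained in the example of Sect. 5.3, with $K$ a small closed ball around $y_0$.*

*Proof* *The case $\alpha<2$.* Itoh and Tanaka [10] proved that, on a smooth complete Riemannian manifold, the cut time is a locally Lipschitz function of the initial direction wherever it is finite. The part of the cut locus in $\{u\le\max_Ku+1\}$ is therefore a Lipschitz image of a compact subset of the unit sphere. It can be covered by $Ct^{1-d}$ balls of radius $t$. Hence
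$$h^d\,\#\{y\in K\cap\Omega_h:\tau(y)\le t\}\le Ct\qquad(h\le t\le1).$$
The targets with $\tau\le h$ contribute $O(h)$ to $\mathcal E_\alpha^\alpha$. By Theorem 5.3, the others contribute at most
$$C\sum_{k\ge0}2^{-k}\big(h2^k(k+1)\big)^{\alpha/2}\le C_\alpha h^{\alpha/2}.$$

*The case $\alpha\ge2$.* Since $\operatorname{err}_h$ is bounded, it suffices to treat $\alpha=2$. For any starting point $y\in\Omega_h$, Lemma 5.2(i) with $z=y$ and $s=h$ gives
$$\mathbb E\,d_\xi(y,X_\sigma)\le\mathbb E\sigma+C\omega.\tag{5.11}$$
Taking $\sigma=T$ shows that $u\le U+C\omega$ on $\Omega_h$.

By Theorem 4.2 we need only consider $y\in K$ with $\ell=u(y)>r_0$. Let $\gamma$ be any minimal geodesic to $y$, with final momentum $P_0$. Put $\Delta(x)=u(x)+d_\xi(x,y)-\ell\ge0$. By (5.11) and Lemma 5.2(iii),
$$\mathbb E\Delta(X_\sigma)\le\mathbb EU(X_\sigma)+\mathbb E\sigma-\ell+C\omega\le C\omega .$$

Choose $C_0$ so large that $\hat u=C_0|x|^2-\rho_{0,r_0/2}$ has $\hat u-|x|^2$ convex on a ball containing $\Omega$ in its interior. This is possible by (5.4). For $y$ in a neighborhood of $\Omega$, define $a_i(y)>0$ by
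$$\hat u(y+a_ie_i)+\hat u(y-a_ie_i)-2\hat u(y)=\omega .$$
Since $\hat u$ is Lipschitz and uniformly convex, $c\omega\le a_i\le\sqrt\omega$.

Suppose that a minimal geodesic from $x$ to $y$ has length $s>0$ and final momentum $P$. By (5.1),
$$u(y+v)\le\ell+\Delta(x)+P\cdot v+C|v|^2/s,\qquad u(y\pm v)\le\ell\pm P_0\cdot v+C|v|^2 .$$
Average the two bounds for $u(y+v)$ with weights $cs$ and $1-cs$, and add the bound for $u(y-v)$. This gives
$$cs\,(P_0-P)\cdot v\le\Delta(x)+2u(y)-u(y+v)-u(y-v)+C|v|^2 .$$
For $v=\pm a_i(y)e_i$, the right side is at most $\Delta(x)+C\omega$. By (5.2),
$$|x-\gamma(\ell-s)|\le C\big(\Delta(x)+\omega\big)\sum_i\frac1{a_i(y)}.$$
Take $x=X_{t\wedge T}$. Lemma 5.2(ii), applied to $d_\xi(y,\cdot)$, and (2.6) then give
$$\operatorname{err}_h(y)\le C\sqrt h+C\sum_i\frac\omega{a_i(y)}.\tag{5.12}$$

It remains to sum the squares. Consider a grid line parallel to $e_i$, and write $a=a_i$. Let $\nu$ be the second derivative of $\hat u$ along this line, a positive measure of bounded mass. Then
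$$\omega=\int\big(a(y)-|y-z|\big)_+\,d\nu(z).$$
The integral increases strictly with $a(y)$, so the triangle inequality shows that $a$ is 1-Lipschitz. When $|y-z|<a(y)$, it follows that $a(y)-|y-z|\le a(z)$ and $a(z)+|y-z|\le3a(y)$. Since $a\ge h$,
$$h\sum_y\frac\omega{a(y)^2}\le\int h\sum_y\frac{9a(z)}{(a(z)+|y-z|)^2}\,d\nu(z)\le C .$$
There are $O(h^{1-d})$ lines in each direction, so (5.12) gives $\mathcal E_2^2\le C\omega$.

*Lower bounds.* If $K$ has nonempty interior, it contains a closed ball that lies in $\mathcal R$ and misses the coordinate axes. By Theorem 4.2(iii) and compactness, $\operatorname{err}_h\ge c\sqrt h$ on this ball for small $h$.

In the example, let $b=\xi(0)\kappa(\theta_2)/2$, and consider the grid points near $y_0$ at which $0<u_1-u_2<b\omega$. At such a point the only minimal geodesic is close to $\gamma_2$, whereas $\ell_2^h-\ell_1^h>b\omega$. By Theorem 5.4, the error tends to $\|\mu_{\gamma_1}-\mu_{\gamma_2}\|_*>0$ along every sequence of such points that converges to $y_0$ as $h\to0$. It is therefore bounded below at all such points in a fixed neighborhood of $y_0$, for small $h$. Since $\nabla u_1(y_0)\neq\nabla u_2(y_0)$ and $\omega/h\to\infty$, there are at least $c\,\omega h^{-d}$ of them. Hence $\mathcal E_\alpha^\alpha\ge c_\alpha\omega$. □

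## 6 Conclusion

For smooth metrics and geodesics that avoid the boundary, the output of Subgradient Marching approximates the derivative of the true distance, and we have found the optimal rates. Two effects govern the error. Numerical diffusion spreads the derivative over a Gaussian tube of width $\sqrt h$. The singularity at the source adds a direction-dependent cost of order $h\log(1/h)$, which decides between competing geodesics when their values of $\kappa$ differ. Our analysis does not cover rough metrics or geodesics that touch the boundary. It also leaves open the limit at conjugate cut points, and the limiting weights when several geodesics minimize $\kappa$.
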